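# HOW LITTLE CAN THE TEACHER KNOW? A SHARP THRESHOLD FOR WEAK-TO-STRONG GENERALIZATION FROM PARTIAL KNOWLEDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In weak-to-strong generalization (W2S), a student becomes more accurate than the teacher that labeled its data. For a two-layer ReLU student that fits every weak label, this was recently proved when the teacher has a fixed amount of knowledge of a hard feature and the signal-to-noise ratio (SNR) is high. We determine how much knowledge is needed, at every SNR. Let $n$ be the sample size, $\Delta$ the teacher's strength-weighted advantage over guessing, $p_O$ the overlap probability, and $\sigma_p^2d$ the input-noise energy. In an overparameterized regime containing the earlier one, the test error vanishes if and only if
$$n\Delta+p_O\min\{n,\sigma_p^2d\}\ \gg\ \sqrt n\,(1+\sigma_p^2\sqrt d).$$
At high SNR, any advantage $\Delta\gg n^{-1/2}$ suffices, and without overlap samples no algorithm improves on this rate. We identify the limiting distribution of the test error at this threshold. For a teacher with fixed knowledge, we show that the student's hard-feature response grows logarithmically during memorization, compute the leading constant, and obtain matching exponential bounds on the test error.

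## 1 INTRODUCTION

A capable model trained on the labels of a weaker one can surpass its supervisor (Burns et al., 2024). For this to be useful on difficult tasks, it must persist when the supervisor is barely better than chance. It is therefore natural to ask *how weak the teacher can be*.

Feature-learning theories of W2S separate easy features, which the teacher recognizes, from hard features. In Shin et al. (2025) and Oh et al. (2025), the student learns the hard feature from overlap samples, which contain both. Anonymous (2026) identified a second route. If the teacher knows the hard feature partially, its noisy labels on hard-only samples are informative. Their main theorem shows that a ReLU student then fits all weak labels and has test error at most $1/\mathrm{poly}(d)$, because it keeps a constant hard-feature response while memorizing noise.

That theorem gives a sufficient condition. It requires the teacher's advantage to be a fixed constant, and it requires a high SNR so that features are learned before memorization starts. We remove both requirements and find the condition that is also necessary. Our analysis does not split training into phases. It uses an exact identity between feature updates and memorization that holds at every step.

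**Main contributions.**

- **Feature amplification.** With fixed teacher knowledge and high SNR, the hard-feature response diverges logarithmically in time, with an explicit leading constant. We determine the exponent of the test error up to constant factors (Theorem 1).
- **A sharp threshold.** We give a necessary and sufficient condition for vanishing test error that covers vanishing teacher knowledge and every SNR (Theorem 2). At high SNR, the required advantage drops from a constant to $\omega(n^{-1/2})$.
- **The critical window.** At the high-SNR threshold, we compute the limit law of the test error, including the exact contribution of overlap samples (Theorem 3).

**Related work.** Our model is that of Anonymous (2026), whose Theorem 3 is a special case of our Theorem 2. Kou et al. (2023) found the benign-overfitting threshold $n\asymp\sigma_p^4d$ for ReLU networks at low SNR with a small flip rate. Oh et al. (2025) proved a similar threshold for W2S at low SNR. At high SNR they analyzed an early-stopped student and observed later degradation in experiments. Their hard features carry random signs, so our theorems do not formally contain theirs.

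Nearly random labels have been studied for linear predictors. Wu & Sahai (2025) prove W2S phase transitions for minimum-norm interpolation. Hashimoto et al. (2025) bound the error of the max-margin classifier across signal strengths, with explicit dependence on the distance of the flip rate from $1/2$. Shamir (2022) showed that high-dimensional max-margin predictors minimize a squared hinge loss on their signal coordinates. Together with the logarithmic norm growth of Soudry et al. (2018), this suggests the constant in Theorem 1, which we establish at finite times for a ReLU network. Other recent analyses concern pretrained students (Awano & Suzuki, 2026) and random features (Oliveira & Paquette, 2026).

We use the signal-noise decomposition of Cao et al. (2022), and we treat test noise by concentration and reflection in the spirit of Kou et al. (2023). From Anonymous (2026) we adapt the activation-stability, descent, and noise-ordering arguments, as well as a reciprocal recursion for overlap gradients.

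## 2 PROBLEM SETUP

**Notation.** Limits are taken as $d\to\infty$, and $x\ll x'$ means $x=o(x')$. We write $\phi(u)=u_+=\max\{u,0\}$, $\ell(u)=\log(1+e^{-u})$, and $g(u)=-\ell'(u)=1/(1+e^u)$. The standard normal distribution function is $\Phi$. Superscripts $t$ and $v$ index iterations.

**Data and features.** Each class $k\in\{\pm1\}$ has an easy feature $\boldsymbol\mu_k$ and a hard feature $\boldsymbol\nu_k$. These four vectors in $\mathbb R^d$ are orthonormal, and $\boldsymbol P_\perp$ projects onto their orthogonal complement.

**Definition 1** (Data distribution). *Independently draw a uniform label $y\in\{\pm1\}$, a strength $\alpha\sim P_\alpha$ on $[\alpha_{\min},\alpha_{\max}]\subset(0,1)$, and noise $\boldsymbol\xi\sim\mathcal N(0,\sigma_p^2\boldsymbol P_\perp)$. The input $\boldsymbol X$ contains, in random order, the patch $\boldsymbol\xi$ and two signal patches. These are $(\boldsymbol\mu_y,\boldsymbol\mu_y)$ with probability $p_E$ (easy-only), $(\boldsymbol\mu_y,\alpha\boldsymbol\nu_y)$ with probability $p_O$ (overlap), and $(\alpha\boldsymbol\nu_y,\alpha\boldsymbol\nu_y)$ with probability $p_H$ (hard-only).*

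The numbers $p_E,p_H>0$, $p_O\ge0$, $\alpha_{\min}$, and $\alpha_{\max}$ are fixed. Other parameters may depend on $d$.

**Weak supervision.** We allow the teacher's accuracy to depend arbitrarily on feature strength.

**Definition 2** (Weak teacher). *The weak label $\tilde y$ equals $y$ on easy-only and overlap samples. On hard-only samples it is correct with probability $q(\alpha)\in[c_{\rm flip},1-c_{\rm flip}]$, independently across samples, where $c_{\rm flip}>0$ is fixed. The teacher's advantage is $\Delta=\mathbb E[\alpha(2q(\alpha)-1)]$, and we assume $\Delta\ge0$.*

The teacher of Anonymous (2026) has $q(\alpha)=F_\epsilon(2\alpha b_h)$. Here $b_h$ is its hard-feature knowledge, and $F_\epsilon$ is a symmetric distribution function whose density is bounded above and below on the relevant interval. For this teacher, $2q(\alpha)-1\asymp\Delta\asymp b_h$.

**Student model.** The student's output $F_{\boldsymbol W}(\boldsymbol X)$ is the sum over the three patches $\boldsymbol x$ of
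$$F_{\boldsymbol W}(\boldsymbol x)=\frac1m\sum_{k\in\{\pm1\}}\sum_{j=1}^mk\,\phi(\langle\boldsymbol w_{k,j},\boldsymbol x\rangle).$$

**Training and evaluation.** The weights start from independent $\mathcal N(0,\sigma_0^2\boldsymbol I_d)$ vectors. Given $n$ independent samples, we run gradient descent with step size $\eta$ on $\mathcal L(\boldsymbol W)=\frac1n\sum_i\ell(\tilde y_iF_{\boldsymbol W}(\boldsymbol X_i))$, using $\phi'(0)=0$. Let $F_t$ be the network after $t$ steps, and let $\mathrm{Err}_t=\Pr_{(\boldsymbol X,y)}(yF_t(\boldsymbol X)<0)$.

For a true class $k$, the sets $\mathcal E,\mathcal O,\mathcal H$ index its easy-only, overlap, and hard-only training samples. We omit the class subscript. The sign $z_i=y_i\tilde y_i$ records whether a weak label is correct.

## 3 MAIN RESULTS

We use the scales
$$s=\sigma_p^2d,\qquad \kappa=\sigma_0\sqrt s,\qquad h=\eta/m,\qquad \lambda=hs/n,\qquad L_t=\log(2+\lambda t).$$
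Features are learned at rate $h$ and noise at rate $\lambda$, so $n/s$ is the effective SNR. We measure the useful supervision by
$$N=n\Delta+p_O\min\{n,s\},\qquad\text{and set}\qquad \zeta=\frac Nn+\frac1{\sqrt n},\qquad r=\frac n{n+s}.$$

**Parameter conditions.** We assume the following throughout.

1. **Sample size.** $n\to\infty$ and $n=o(\zeta\sigma_0\sigma_pd/\log^2d)$.
2. **Width and step size.** $\log d/(r\zeta)^2\ll m\le\mathrm{poly}(d)$, $0<h\le1/2$, and $\lambda=o(1)$.
3. **Initialization.** $\sigma_0(1+\sigma_p\sqrt d)\log d=o(\zeta)$.
4. **Training time.** $T\ge T_0:=\lceil n\log^3n/\lambda\rceil$ and $(h+\lambda)T\le\mathrm{poly}(d)$.

Under the assumptions of Anonymous (2026), $\zeta\asymp r\asymp1$, and all four conditions hold. For weaker teachers, the conditions ask that interference, finite-width effects, and initialization be small relative to $\zeta$. They can be met for all teachers at once. If $1\le s\le\mathrm{poly}(d)$ and $n^4\log^9d\le d$, take $\sigma_0=1/(\sqrt{ns}\log^2d)$, a large polynomial width, and a small step size.

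**Feature updates.** The student's easy- and hard-feature responses are $A_t=kF_t(\boldsymbol\mu_k)$ and $B_t=kF_t(\boldsymbol\nu_k)$. With gradient weights $g_i^t=g(\tilde y_iF_t(\boldsymbol X_i))$, define
$$D_t=\frac hn\Big(2\sum_{i\in\mathcal H}\alpha_iz_ig_i^t+\sum_{i\in\mathcal O}\alpha_ig_i^t\Big),\qquad U_t=\sum_{v<t}D_v,\qquad G_i^t=\lambda\sum_{v<t}g_i^v.$$
A neuron is *active* on a patch if its projection on that patch is positive.

**Lemma 1** (Feature-noise identity). *At step $t$, the projection on $\boldsymbol\nu_k$ changes by $D_t$ for an active class-$k$ neuron, by $-D_t$ for an active neuron of the opposite class, and by zero for an inactive neuron. Moreover,*
$$sU_t=2\sum_{i\in\mathcal H}\alpha_iz_iG_i^t+O_t,\qquad O_t:=\sum_{i\in\mathcal O}\alpha_iG_i^t.\tag{1}$$

The first claim holds because $\boldsymbol\nu_k$ is orthogonal to the other features and to all noise patches. The second follows by summing over time. Since $G_i^t$ measures how much of $\boldsymbol\xi_i$ has been memorized, (1) ties feature learning to memorization.

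### 3.1 Hard-Feature Amplification

We first consider fixed teacher knowledge. The response $B_t$ then agrees up to $o(1)$ with the coefficient that Anonymous (2026, Theorem 2) bounds below by a constant. For each class, let
$$\beta^\star=\arg\min_\beta\sum_{i\in\mathcal H}(1-2\alpha_iz_i\beta)_+^2 .$$

**Theorem 1** (Amplification and error exponent). *Suppose $\Delta=\Omega(1)$ and $s=o(n)$. With probability $1-O(d^{-1}+e^{-cn})$, we have $\beta^\star\asymp1$ for both classes and, uniformly over $t\in[T_0,T]$,*
$$B_t=(\beta^\star+o(1))L_t,\qquad \log\frac1{\mathrm{Err}_t}\asymp\min\Big\{\frac dn,\ \frac{mL_t^2}{\kappa^2}\Big\}.$$

Since $L_t\ge\log n$, the response diverges, and the early saturation level is only a temporary plateau. The error is smaller than every inverse polynomial in $d$.

### 3.2 A Sharp Threshold for Weak-to-Strong Generalization

Define the threshold ratio, a signal scale, and a test-noise scale by
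$$\Theta=\frac{N}{\sqrt n\,(1+\sigma_p^2\sqrt d)},\qquad \Gamma_t=\zeta\min\Big\{1,\frac{nL_t}s\Big\},\qquad \Sigma_t=L_t\sqrt{\frac nd}+\frac\kappa{\sqrt m}.$$

**Theorem 2** (Sharp threshold). *With probability $1-O(d^{-1}+e^{-cn})$, the student satisfies $\tilde y_iF_t(\boldsymbol X_i)>0$ for all $i$ and all $t\in[T_0,T]$. In addition:*

*(i) If $\Theta\to\infty$, then with probability $1-O(d^{-1}+e^{-cN^2/n})$, uniformly over $t\in[T_0,T]$,*
$$\mathrm{Err}_t\le2\exp(-c\,\Gamma_t^2/\Sigma_t^2)=o(1).$$

*(ii) If $\Theta=O(1)$, there is $c'>0$ such that, for large $d$, with probability at least $c'$ we have $\mathrm{Err}_t\ge c'$ for all $t\in[T_0,T]$.*

**Why this is the threshold.** The hard-only labels of a class cast a weighted vote
$$S=\sum_{i\in\mathcal H}\alpha_iz_i,$$
which has mean $np_H\Delta/2$ and fluctuations of order $\sqrt n$. Overlap samples vote correctly, but the easy feature soon fits them, which caps their total weight at order $\min\{n,s\}$. The combined vote must exceed both the sampling fluctuation $\sqrt n$ and the level $\sqrt n\,\sigma_p^2\sqrt d$ needed to overcome test noise.

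When $s\le n$, we have $\sigma_p^2\sqrt d\to0$, so $b_h\gg n^{-1/2}$ suffices. Without overlap samples, this rate is optimal among all algorithms.

**Proposition 1** (Optimality). *Suppose $p_O=0$ and $n\,\mathbb E(2q(\alpha)-1)^2=O(1)$, as holds when $b_h=O(n^{-1/2})$. Every algorithm that maps the weakly labeled sample to a $\{\pm1\}$-valued classifier has expected test error $\Omega(1)$ for some choice of the features.*

Theorem 2 also covers a teacher with no hard-feature knowledge.

**Corollary 1** (Zero knowledge). *If $\Delta=0$ and $p_O>0$, then $\mathrm{Err}_T\to0$ in probability if and only if $\sigma_p^4d\ll n\ll\sigma_p^4d^2$.*

**Remark 1** (Relation to early stopping). For $b_h=0$ and an exactly balanced vote, Anonymous (2026, Corollary 1) shows that the hard-feature response tends to zero. A small response can still dominate the test noise. Corollary 1 shows that early stopping is unnecessary throughout the high-SNR range $s\ll n\ll s^2$.

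### 3.3 The Critical Window

When $N=O(\sqrt n)$, the outcome depends on the realized vote. Let $\bar\alpha=\mathbb E\alpha$ and $\varrho_t=\log(1+ht)/\log(1+\lambda t)$.

**Theorem 3** (Limit law). *Suppose $N=O(\sqrt n)$, $\sigma_p^4d\to0$, and $n\gg\log^2d$. Let $t=t(d)\in[T_0,T]$ satisfy*
$$\frac{np_H\Delta+\mathbb 1\{p_O>0\}\,\bar\alpha s\varrho_t}{\sqrt{2np_H\,\mathbb E\alpha^2}}\longrightarrow\theta<\infty,$$
*and let $Z\sim\mathrm{Bin}(2,\Phi(-\theta))$. Then $\mathrm{Err}_t$ converges in distribution to $p_HZ/2$ if $p_O=0$, and to $p_HZ/4$ if $p_O>0$.*

Each hard feature is thus learned with limiting probability $\Phi(\theta)$. Otherwise it is learned with the wrong sign if $p_O=0$, and its response is exactly zero if $p_O>0$. The contribution of overlap samples to $\theta$ is the same for every fixed $p_O>0$.

## 4 CONCLUSION

We characterized when a ReLU student that fits all labels of a partially informed teacher attains vanishing test error. At high SNR, it suffices that the teacher's advantage exceed the sampling fluctuation of its labels. When the advantage is constant, continued training amplifies the hard feature at an explicit logarithmic rate. Appendix A states the limitations, and Appendix B contains the proofs.

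## REFERENCES

Anonymous. Knowing less, teaching more: Weak-to-strong generalization from partial knowledge. Under review at ICLR 2027, 2026.

R. Awano and T. Suzuki. The mechanism of weak-to-strong generalization: Feature elicitation from latent knowledge. arXiv:2605.12908, 2026.

C. Burns et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. *ICML*, 2024.

Y. Cao, Z. Chen, M. Belkin, and Q. Gu. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.

I. Hashimoto, S. Volgushev, and P. Zwiernik. Universality of benign overfitting in binary linear classification. arXiv:2501.10538, 2025.

Y. Kou, Z. Chen, Y. Chen, and Q. Gu. Benign overfitting in two-layer ReLU convolutional neural networks. *ICML*, 2023.

J. Oh, J. Song, and C. Yun. From linear to nonlinear: Provable weak-to-strong generalization through feature learning. *NeurIPS*, 2025.

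D. Oliveira and E. Paquette. Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044, 2026.

O. Shamir. The implicit bias of benign overfitting. *COLT*, 2022.

C. Shin, J. Cooper, and F. Sala. Weak-to-strong generalization through the data-centric lens. *ICLR*, 2025.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

D. X. Wu and A. Sahai. Provable weak-to-strong generalization via benign overfitting. *ICLR*, 2025.

## A LIMITATIONS

The results are theoretical and concern orthogonal features, a fixed second layer, and polynomial training time. The parameter conditions become more demanding as the supervision weakens. At $\zeta\asymp n^{-1/2}$, they require $d\gg n^4$ and $m\gg n$, with additional logarithmic factors, and lower SNR requires greater width. We do not claim that these requirements are optimal. The threshold is sharp within the regime they define.

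## B FULL PROOF

### B.1 Conventions

Constants $c,C>0$ may change between lines, and $d$ is taken large after all constants have been chosen. Put $\gamma=\lambda/2$. The parameter conditions imply
$$\zeta\le3,\qquad \kappa\log d=o(\zeta),\qquad \frac{n\log^2d}{\sqrt d}=o(\kappa\zeta),\qquad L_T+\log(2+hT)=O(\log d).\tag{2}$$
We use $|g'|\le1/4$, $(\log g)'=-(1-g)$, and the fact that $g(u)\asymp-g'(u)\asymp e^{-u}$ when $u$ is bounded below.

For a weight vector $\boldsymbol w$, let $\boldsymbol w^\parallel$ be its projection on the span of the training noise. Let $\boldsymbol w^\perp$ be its component orthogonal to that span and to the features. Given the data, the vectors $\boldsymbol w_{k,j}^\perp$ are independent Gaussians in dimension $d-n-4$. They are never updated and are independent of the rest of the trajectory. Write $\bar{\boldsymbol w}=\frac1m\sum_{k,j}k\boldsymbol w_{k,j}$.

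### B.2 A Common Good Event

**Lemma B1** (Good event). *With probability $1-O(d^{-1}+e^{-cn})$, the following hold.*

- *(G1) Each class has at least $cn$ easy-only samples, $cn$ correct hard-only samples, $cn$ flipped hard-only samples, and $cp_On$ overlap samples.*
- *(G2) $|\langle\boldsymbol\xi_i,\boldsymbol\xi_l\rangle/s-\mathbb 1\{i=l\}|\le C\sqrt{\log d/d}$ for all $i,l$.*
- *(G3) Let $\boldsymbol e$ be a feature or a normalized training noise patch. For each $k$, the $m$ numbers $\langle\boldsymbol w_{k,j}^0,\boldsymbol e\rangle/\sigma_0$ have absolute value at most $C\sqrt{\log d}$, and their empirical distribution function is within $C\sqrt{\log d/m}$ of $\Phi$. Also, $|A_0|,|B_0|\le C\sigma_0\sqrt{\log d/m}$.*
- *(G4) The matrix with rows $\boldsymbol w_{k,j}^\perp$ has operator norm at most $C\sigma_0(\sqrt d+\sqrt m)$. Also, $\|\bar{\boldsymbol w}^\perp\|\ge c\sigma_0\sqrt{d/m}$ and $|\frac1m\sum_{k,j}k\|\boldsymbol w_{k,j}^\perp\||\le\sigma_0\sqrt{d/m}$.*

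*Proof.* Hoeffding's inequality gives (G1), and Bernstein's inequality gives (G2). Conditional on the data, Gaussian tails and the Dvoretzky–Kiefer–Wolfowitz inequality give the first part of (G3). The first two bounds in (G4) are the standard Gaussian matrix and chi-square bounds. The three remaining quantities are centered, $\sigma_0\sqrt{2/m}$-Lipschitz functions of standard Gaussians, so Gaussian concentration applies. A union bound over polynomially many events finishes the proof. □

We work on this event from now on. With a large constant $C$, set
$$\varepsilon=C\Big((\sigma_0+\kappa)\log d+\frac{n\log^2d}{\kappa\sqrt d}+\frac1r\sqrt{\frac{\log d}m}\Big)=o(\zeta).$$
Every initial projection on a feature or a training noise patch has absolute value at most $\varepsilon/4$, and $|A_0|,|B_0|\le r\varepsilon$.

### B.3 Signal-Noise Decomposition

The weak-label margin of sample $i$ is exactly $f_i^t+\tilde y_iF_t(\boldsymbol\xi_i)$. Here $f_i^t$ equals $2A_t$ on $\mathcal E$, $A_t+\alpha_iB_t$ on $\mathcal O$, and $2\alpha_iz_iB_t$ on $\mathcal H$.

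Let $g_i^t(b)$ and $D_t(b)$ be obtained from $g_i^t$ and $D_t$ by replacing $B_t$ with $b$ and keeping all other outputs fixed. The function $D_t(\cdot)$ is nonincreasing and $h$-Lipschitz.

**Lemma B2** (Feature responses).

*(a) A class-$k$ neuron with initial projection $p$ on $\boldsymbol\nu_k$ is active at time $t$ exactly when $p+\min_{v\le t}U_v>0$, and its projection is then $p+U_t$. The same holds for the opposite class with $-U$ in place of $U$.*

*(b) $B_{t+1}=B_t+\vartheta_tD_t(B_t)$ with $0\le\vartheta_t\le1+o(1)$. For every $b$, the number $B_{t+1}-b-\vartheta_tD_t(b)$ has the sign of $B_t-b$.*

*(c) If $U_v\ge0$ for all $v\le t$, then $\vartheta_v\ge1/3$ for $v<t$, and*
$$B_0+U_t/3\le B_t\le\min\{U_t+\varepsilon,\ B_0+2\max_{v\le t}U_v\}.$$

*(d) $A_{t+1}-A_t=\vartheta_t'\frac hn(2\sum_{\mathcal E}g_i^t+\sum_{\mathcal O}g_i^t)$ with $1/3\le\vartheta'_t\le1+o(1)$, and*
$$A_t=\frac{1+o(1)}{2s}\Big(2\sum_{\mathcal E}G_i^t+\sum_{\mathcal O}G_i^t\Big)+O(\varepsilon).$$

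*Proof.* Part (a) follows from Lemma 1. In one step, each active neuron changes $B_t$ by $D_t/m$ times a number in $[0,1]$, and this number is one if the neuron stays active. Each class starts with $(1/2+o(1))m$ active neurons and never gains any. This gives (b), because $b\mapsto b+\vartheta_tD_t(b)$ is strictly increasing.

In (c), no class-$k$ neuron is deactivated, so their total contribution grows by $(1/2+o(1))U_t$. The activation of each opposite neuron falls by an amount between $0$ and $\max_{v\le t}U_v$. The same reasoning gives (d), since all easy-feature updates are nonnegative. □

Summing the gradient updates gives
$$(\boldsymbol w_{k,j}^t-\boldsymbol w_{k,j}^0)^\parallel=\frac ks\sum_i\tilde y_i\rho_{kji}^t\boldsymbol\xi_i,\qquad \rho_{kji}^t=\lambda\sum_{v<t}g_i^v\,\mathbb 1\{\langle\boldsymbol w_{k,j}^v,\boldsymbol\xi_i\rangle>0\}\in[0,G_i^t].\tag{3}$$
Let $c_i^t=\frac1m\sum_j\rho^t_{\tilde y_iji}$ be the noise learned in the weak-label class.

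**Lemma B3** (Noise dynamics). *For all $t\le T$ and all $i$,*
$$|\tilde y_iF_t(\boldsymbol\xi_i)-c_i^t|\le\varepsilon,\qquad \Big|\frac{c_i^{t+1}-c_i^t}{\gamma g_i^t}-1\Big|\le\varepsilon,\tag{4}$$
*and $|B_t|+c_i^t\le CL_t$. In particular, $G_i^t=(2+O(\varepsilon))c_i^t$, and*
$$e^{c_i^{t+1}}-e^{c_i^t}=\frac{(1+o(1))\gamma}{e^{-c_i^t}+e^{f_i^t}}.\tag{5}$$

*Proof.* Fix a large constant $C_1$. Assume inductively that $G_i^v\le\log^{3/2}d$ for all $i$ and $|B_v|\le C_1L_v$ for both classes, for all $v\le t$. By (3) and (G2),
$$\big|\langle\boldsymbol w_{k,j}^v-\boldsymbol w_{k,j}^0,\boldsymbol\xi_i\rangle-k\tilde y_i\rho_{kji}^v\big|\le x:=Cn\log^2d/\sqrt d.$$
Since $\phi$ is 1-Lipschitz, the first bound in (4) follows.

A class-$\tilde y_i$ neuron whose initial projection on $\boldsymbol\xi_i$ exceeds $x$ stays active through time $t$. One whose initial projection is below $-x$ never becomes active. By (G3), the active fraction is $1/2+O(x/\kappa+\sqrt{\log d/m})$. This gives the second bound in (4). Equation (5) follows because the increments of $c_i$ are $o(1)$.

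Put $b=C_1L_t$. Summing (5) gives $e^{c_i^t}\le1+\lambda te^{2\alpha_ib}$ on $\mathcal H$. Hence flipped samples have $g_i^t(b)\ge c/(1+\lambda t)$, with $c$ independent of $C_1$. Correct hard-only samples and overlap samples have $g_i^t(b)\le2e^{-\alpha_{\min}b}$. By (G1), $D_t(b)<0$ when $C_1$ is large. Exchanging the roles of correct and flipped samples, and dropping the nonnegative overlap term, gives $D_t(-b)>0$.

Lemma B2(b) now gives $|B_{t+1}|\le b$. Then (5) gives $c_i^{t+1}\le CL_{t+1}$ for all $i$. Thus $G_i^{t+1}=O(\log d)$, which closes the induction. □

### B.4 Fitting All Weak Labels

**Lemma B4** (Interpolation). *For $t\in[T_0,T]$, every weak label is fitted, $A_t\ge crL_t$, and $\sum_i(c_i^t)^2\ge cnL_t^2$.*

*Proof.* Let $\boldsymbol g=(g_i^v)_i$. The feature margins are the image of the four feature responses under a fixed matrix $\boldsymbol V\in\mathbb R^{n\times4}$ whose rows have squared norm at most $4$. By Lemma B2, step $v$ changes them by $\frac hn\boldsymbol V\boldsymbol Q\boldsymbol V^\top\boldsymbol g$, where $\boldsymbol Q$ is diagonal with entries in $[0,1+o(1)]$.

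By (G2) and the bound on active fractions, the noise margin of sample $i$ changes by $\lambda\pi_ig_i^v+O(\lambda\sqrt{\log d/d}\,\|\boldsymbol g\|_1)$ for some $\pi_i\in[1/3,2]$. The margin vector therefore changes by $\boldsymbol M\boldsymbol g+\boldsymbol e$, where
$$(\lambda/3)\boldsymbol I\preceq\boldsymbol M\preceq3\boldsymbol I,\qquad \|\boldsymbol e\|=o(\lambda)\|\boldsymbol g\|.$$
Write $\mathcal L_v$ for the loss at time $v$. Since $\ell''\le1/4$,
$$n(\mathcal L_{v+1}-\mathcal L_v)\le-\tfrac58\boldsymbol g^\top\boldsymbol M\boldsymbol g+o(\lambda)\|\boldsymbol g\|^2\le-\tfrac\lambda5\|\boldsymbol g\|^2.$$

Up to time $t$, every margin $u$ is at least $-CL_t$, so $\ell(u)\le CL_tg(u)$. Hence $\mathcal L_{v+1}\le\mathcal L_v-c\lambda\mathcal L_v^2/L_t^2$ for $v<t$. Taking reciprocals and summing gives $\mathcal L_t\le CL_t^2/(\lambda t)$. For $t\ge T_0$, this is $o(1/n)$, so every margin is positive.

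By Jensen's inequality, the mean margin over any set of at least $cn$ samples is at least $L_t/2$. Applying this to the hard-only samples with $z_iB_t\le0$ gives the bound on $\sum_i(c_i^t)^2$. On $\mathcal E$, the mean of $c_i^t$ is at most $C(s/n)(A_t-A_0)$ by Lemma B2(d). Thus $(2+Cs/n)(A_t-A_0)\ge L_t/3$, which gives $A_t\ge crL_t$. □

### B.5 Test Noise

**Lemma B5** (Test-noise distribution). *For $t\in[T_0,T]$, fresh noise $\boldsymbol\xi$, and $x\ge0$,*
$$ce^{-Cx^2/\Sigma_t^2}\le\Pr_{\boldsymbol\xi}(|F_t(\boldsymbol\xi)|>x)\le2e^{-cx^2/\Sigma_t^2}.$$
*For deterministic $t=t(d)$ in this interval, both $\Pr_{\boldsymbol\xi}(F_t(\boldsymbol\xi)<0)$ and $\Pr_{\boldsymbol\xi}(F_t(\boldsymbol\xi)>0)$ tend to $1/2$ in probability.*

*Proof.* Put $\tau=L_t\sqrt{n/d}$. By (G2), the noise Gram matrix is $s(\boldsymbol I+o(1))$ in operator norm. By (G3), $\sigma_p\|(\boldsymbol w^0_{k,j})^\parallel\|\le C\kappa\sqrt{n\log d/d}=o(\tau)$. In the learned part of $\bar{\boldsymbol w}$, the coefficient of $\tilde y_i\boldsymbol\xi_i/s$ is at least $c_i^t$. Therefore (3) and Lemmas B3 and B4 give, at time $t$,
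$$\sigma_p\|\boldsymbol w_{k,j}^\parallel\|\le C\tau,\qquad \sigma_p\|\bar{\boldsymbol w}^\parallel\|\asymp\tau.$$

**Tails.** We have $\mathbb EF_t(\boldsymbol\xi)=\frac{\sigma_p}{m\sqrt{2\pi}}\sum_{k,j}k\|\boldsymbol P_\perp\boldsymbol w_{k,j}\|$, which is $O(\Sigma_t)$ by (G4). As a function of $\boldsymbol\xi/\sigma_p$, the output has Lipschitz constant at most $C(\kappa/\sqrt m+\kappa/\sqrt d+\tau)\le C\Sigma_t$. Gaussian concentration gives the upper bound.

For the lower bound, $F_t(\boldsymbol\xi)-F_t(-\boldsymbol\xi)=\langle\bar{\boldsymbol w},\boldsymbol\xi\rangle$ is Gaussian with standard deviation at least $c\Sigma_t$. Symmetry gives $\Pr(|F_t(\boldsymbol\xi)|>x)\ge\frac12\Pr(|\langle\bar{\boldsymbol w},\boldsymbol\xi\rangle|>2x)$.

**Signs.** Here we use only (G1)–(G3), which do not involve the vectors $\boldsymbol w_{k,j}^\perp$. Draw two independent test patches $\boldsymbol\xi,\boldsymbol\xi'$ and condition on everything except those vectors. The pairs $(\langle\boldsymbol w_{k,j}^\perp,\boldsymbol\xi\rangle,\langle\boldsymbol w_{k,j}^\perp,\boldsymbol\xi'\rangle)$ are i.i.d. centered Gaussians with covariance $\kappa^2(\boldsymbol I_2+o_P(1))$. The shifts $\langle\boldsymbol w_{k,j}^\parallel,\boldsymbol\xi\rangle$ are uniformly $O_P(\tau\sqrt{\log d})$, and $\tau\log d=o(\kappa)$ by (2).

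For standard normal $X$, we have $\mathbb E\phi(\kappa'X+x)=\kappa'/\sqrt{2\pi}+x/2+O(x^2/\kappa')$. The constant terms cancel between the two classes. So the conditional mean of $F_t(\boldsymbol\xi)$ is $\frac12\langle\bar{\boldsymbol w}^\parallel,\boldsymbol\xi\rangle+o_P(\tau)$, and likewise for $\boldsymbol\xi'$. By Lyapunov's theorem, the centered pair of outputs times $\sqrt m/\kappa$ converges conditionally to $\mathcal N(0,(1-1/\pi)\boldsymbol I_2)$. Hence
$$\frac{(F_t(\boldsymbol\xi),F_t(\boldsymbol\xi'))}{\sqrt{\sigma_p^2\|\bar{\boldsymbol w}^\parallel\|^2/4+(1-1/\pi)\kappa^2/m}}\ \Rightarrow\ \mathcal N(0,\boldsymbol I_2).$$
Each sign probability thus has first moment tending to $1/2$ and second moment tending to $1/4$. □

The test label is independent of the test noise. For $b\ge0$ and $t\in[T_0,T]$, Lemma B5 therefore gives
$$\begin{aligned}A_t,B_t\ge b\text{ for both classes}&\ \Longrightarrow\ \mathrm{Err}_t\le2e^{-cb^2/\Sigma_t^2},\\ B_t\le b\text{ for both classes}&\ \Longrightarrow\ \mathrm{Err}_t\ge ce^{-Cb^2/\Sigma_t^2}.\end{aligned}\tag{6}$$

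### B.6 Noise Memorization and Feature Preservation

We compare each hard-only sample with a reference sample that has no features:
$$\bar c_0=0,\qquad \bar c_{t+1}=\bar c_t+\gamma\bar g_t,\qquad \bar g_t=g(\bar c_t).$$
As in (5), $e^{\bar c_{t+1}}-e^{\bar c_t}\asymp\lambda$. Hence $\bar c_t=L_t+O(1)$ and $\bar g_t\asymp1/(1+\lambda t)$.

Put $\delta_i^t=z_i(\bar c_t-c_i^t)$ for $i\in\mathcal H$. By Lemma B3, identity (1) becomes
$$sU_t+4\sum_{\mathcal H}\alpha_i\delta_i^t=V_t+O(\varepsilon nL_t),\qquad V_t:=4S\bar c_t+O_t.\tag{7}$$
The accumulated vote $V_t$ is thus stored either in the feature or in the memorization gaps $\delta_i^t$. The next lemma shows that the gaps push a small response upward. Call $t$ *regular* if $B_v\ge-\varepsilon$ for all $v\le t$.

**Lemma B6** (Restoring update). *If $t\le T$ is regular, then $-C\varepsilon\le\delta_i^t\le CL_t$ and $O_t\le Cs\log(2+ht)$. Moreover, for a constant $c_0>0$ and all $b\in[0,1]$,*
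$$D_t(b)\ge h\bar g_t\Big(\frac{P_t}n-C(b+\varepsilon)\Big),\qquad P_t:=2S+c_0\sum_{\mathcal H}\min\{(\delta_i^t)_+,1\}+\frac1{\bar g_t}\sum_{\mathcal O}\alpha_ig_i^t(1).\tag{8}$$

*Proof.* By (4) and regularity, a correct sample satisfies $c_i^{v+1}\le c_i^v+\gamma e^{C_0\varepsilon}g(c_i^v)$, and the right side is increasing in $c_i^v$. Since $(\log g)'\le-1/3$ on $[-1/2,\infty)$, we have $e^{C_0\varepsilon}g(\bar c_v+3C_0\varepsilon)\le\bar g_v$. Induction gives $c_i^t\le\bar c_t+3C_0\varepsilon$. The reversed argument gives $c_i^t\ge\bar c_t-3C_0\varepsilon$ for flipped samples. The upper bound on $\delta_i^t$ follows from Lemma B3.

Easy-only and overlap samples have weights at most $2e^{-A_v}$. Thus $e^{A_{v+1}}-e^{A_v}\le Ch$, and $O_t\le3s(A_t-A_0)\le Cs\log(2+ht)$.

Finally, $g_i^t(b)=g(\bar c_t-z_i\delta_i^t+2\alpha_iz_ib+O(\varepsilon))$ on $\mathcal H$. Replacing $\delta_i^t$ by $\min\{\delta_i^t,1\}$ can only decrease $z_ig_i^t(b)$. The argument of $g$ then lies within $4$ of $\bar c_t$, where $-g'\asymp\bar g_t$. The mean value theorem gives
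$$z_i(g_i^t(b)-\bar g_t)\ge\bar g_t\big(c\min\{(\delta_i^t)_+,1\}-C(b+\varepsilon)\big).$$
Multiply by $2\alpha_i$ and sum. Using $g_i^t(b)\ge g_i^t(1)$ on $\mathcal O$ proves (8). □

**Lemma B7** (Preservation criterion). *Fix a constant $a>0$ and a time $t_1\le T$, and suppose $S\ge-O(n\zeta)$. Assume that*
$$P_t\ge an\zeta\quad\text{at every regular }t<t_1\text{ with }sU_t\le an\zeta L_t.\tag{9}$$
*Then $U_t\ge0$ for all $t\le t_1$, these times are regular, and $B_t\ge c_a\Gamma_t$ for $t\in[T_0,t_1]$.*

*If instead $p_O=0$ and $S\le-an\zeta$, then $B_t\le-c_a\Gamma_t$ on $[T_0,T]$.*

*Proof.* Let $u_t=c_1\zeta\min\{1,n\bar c_t/s\}$, with $c_1>0$ small in terms of $a$. Then $u_{t+1}-u_t\le c_1\zeta h\bar g_t/2$. We prove $U_t\ge u_t$ by induction from $U_0=u_0=0$.

If this holds through time $t$, Lemma B2(c) shows that $t$ is regular and $B_t\le U_t+\varepsilon$. Hence $D_t(B_t)\ge D_t(u_t+\varepsilon)-h(U_t-u_t)$. Using (8), $h\le1/2$, and $\varepsilon=o(\zeta)$, we get
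$$U_{t+1}-u_{t+1}\ge\tfrac12(U_t-u_t)+h\bar g_t(P_t/n-Cc_1\zeta).$$

If $sU_t\le an\zeta L_t$, both terms are nonnegative by (9). Otherwise $u_t\le U_t/2$, so the first term is at least $an\zeta L_t/(4s)$. Since $P_t\ge2S$, the second term is at least $-O(h\zeta)=-O(\lambda n\zeta/s)$. The sum is again nonnegative, because $\lambda=o(1)$.

This completes the induction. For $t\ge T_0$, we obtain $B_t\ge u_t/3-r\varepsilon\ge c_a\Gamma_t$.

When $p_O=0$, the hard-feature relations in Lemmas B2 and B3 are unchanged if we negate $z_i$, $B_t$, and $U_t$ and exchange the two neuron classes. The last claim then follows from the first, since $P_t\ge2S$. □

**Lemma B8** (Preservation above the sampling scale). *Suppose $N/\sqrt n\to\infty$. Outside an additional event of probability $O(e^{-cN^2/n})$, both classes satisfy $|S|\le N$, and (9) holds with $t_1=T$ and a fixed $a>0$. If $n\Delta\ge N/2$, then also $S\ge cN$.*

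*Proof.* Here $n\zeta=(1+o(1))N$. By Hoeffding's inequality, we may assume $|S-np_H\Delta/2|\le c_*N$ for a small constant $c_*$. If $n\Delta\ge N/2$, then $P_t\ge2S\ge p_HN/4$, as required.

Otherwise $p_O>0$, $n_*:=\min\{n,s\}\asymp N$, and $S\ge-c_*N$. Fix a regular $t$ with $sU_t\le an\zeta L_t$. We choose a small constant $c_2$ first, and then $c_*$ and $a$.

**Case 1: $O_t\le c_2n_*L_t$.** Split $A_t-A_0=A_t^E+A_t^O$ according to the easy-only and overlap terms in Lemma B2(d). The increments of $A^E$ are at most $Che^{-2A_v^E}$, so $e^{2A_t^E}\le1+Cht$. Also,
$$A_t^O+\frac1{|\mathcal O|}\sum_{\mathcal O}c_i^t\le\frac{CO_t}{n_*}\le\frac{L_t}2.$$
Jensen's inequality now gives
$$\frac1{\bar g_t}\sum_{\mathcal O}\alpha_ig_i^t(1)\ge\frac c{\bar g_t}\sum_{\mathcal O}e^{-A_t-c_i^t}\ge cn\sqrt{\frac{1+\lambda t}{1+ht}}\ge cn\min\Big\{1,\sqrt{\frac sn}\Big\}\ge cn_*.$$

**Case 2: $O_t>c_2n_*L_t$.** For small $c_*$ and $a$, (7) gives $4\sum_{\mathcal H}\alpha_i\delta_i^t\ge c_2n_*L_t/2$. Since $\delta_i^t\le CL_t$, it follows that $\sum_{\mathcal H}\min\{(\delta_i^t)_+,1\}\ge cn_*$.

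In both cases, $P_t\ge cn_*-2c_*N\ge an\zeta$. □

### B.7 Hard-Feature Amplification

*Proof of Theorem 1.* Lemmas B7 and B8 give $S\asymp n$ and $U_t\ge0$. Hence $\vartheta_t\ge1/3$ for $t<T$. Define
$$\Lambda(\beta)=\sum_{\mathcal H}\alpha_iz_i(1-2\alpha_iz_i\beta)_+.$$
This function is nonincreasing, and $\Lambda(0)=S$. On $[0,\infty)$ its slope lies in $[-2n,-cn]$, because the flipped terms are never truncated there. Its unique root is $\beta^\star$, and $\beta^\star\asymp1$.

**Barriers.** Fix a small $\iota>0$ and a sign $\chi\in\{\pm1\}$, where $\chi=1$ gives the upper bound. Choose constants in the following order: $\iota'$ small relative to $\iota$, then $Y_0$ large, then $M$ large. Put $\beta=\beta^\star+\chi\iota>0$ and
$$Y_t=Y_0+\gamma t,\qquad b_t=\beta\log Y_t+\chi M,\qquad x_i=2\alpha_iz_i\beta,\qquad p_i=(1-x_i)_++\chi z_i\iota'.$$
Call $i\in\mathcal H$ *retained* if $p_i\ge\iota'$. For such $i$, let $\hat c_i^t=\log(Y_t/p_i)-2\alpha_iz_ib_t$. We prove by induction that
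$$\chi(B_t-b_t)\le0,\qquad \chi z_i(c_i^t-\hat c_i^t)\ge0\quad\text{for all retained }i.\tag{10}$$
Both statements hold at $t=0$ when $M$ is large.

**Noise step.** We have $\hat c_i^{t+1}-\hat c_i^t=(1-x_i+o(1))\gamma/Y_t$. The map $u\mapsto u+(1+o(1))\gamma g(u+f)$ is increasing for each fixed $f$.

If $\chi z_i=1$, then (10) gives $z_iB_t\le z_ib_t$ and $c_i^t\ge\hat c_i^t$. By (4),
$$c_i^{t+1}\ge\hat c_i^t+(1-o(1))\frac{\gamma p_i}{Y_t+p_i}\ge\hat c_i^{t+1},$$
because $p_i\ge1-x_i+\iota'$ and $Y_0$ is large. If $\chi z_i=-1$ and $i$ is retained, then $p_i=1-x_i-\iota'$. The reversed comparison gives $c_i^{t+1}\le\hat c_i^t+(1+o(1))\gamma p_i/Y_t\le\hat c_i^{t+1}$.

**Feature step.** By (4) and (10), retained samples satisfy
$$\chi z_iY_tg_i^t(b_t)\le\chi z_i(1-x_i)_++2\iota'.$$
The other hard-only samples satisfy this too, since they have $\chi z_i=-1$ and $(1-x_i)_+<2\iota'$. Summing gives
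$$2\chi Y_t\sum_{\mathcal H}\alpha_iz_ig_i^t(b_t)\le2\chi\Lambda(\beta)+4n\iota'\le-cn\iota.\tag{11}$$

For $\chi=-1$, overlap samples only help. For $\chi=1$ and $p_O>0$, set $J_v=\frac1n\sum_{\mathcal O}e^{-A_v-\alpha_ib_t-c_i^v}$ for $v\le t$. Since $B_v\le b_t$, Lemma B2(d) gives $A_{v+1}-A_v\ge chJ_v$. Thus $J_{v+1}\le J_ve^{-chJ_v}$, so $1/J_{v+1}\ge1/J_v+ch$ and $tJ_t\le C/h$. Consequently,
$$Y_tJ_t\le2Y_0e^{-\alpha_{\min}M}+C\gamma/h\le\iota',$$
using $\gamma/h=s/(2n)\to0$. Overlap samples therefore add at most $2n\iota'$ to (11).

In both cases, $\chi D_t(b_t)\le-c\iota h/Y_t$. Lemma B2(b) gives $\chi(B_{t+1}-b_t)\le-c\iota h/(3Y_t)$, whereas $|b_{t+1}-b_t|\le\beta\gamma/Y_t=o(h/Y_t)$. This proves (10).

Using both signs, we obtain $|B_t-\beta^\star L_t|\le\iota L_t+C_\iota$. Since $L_{T_0}\to\infty$ and $\iota$ is arbitrary, the first claim follows. Lemma B4 gives $A_t\ge cL_t$. As $L_t/\Sigma_t\to\infty$, (6) yields $\log(1/\mathrm{Err}_t)\asymp L_t^2/\Sigma_t^2$, which is the second claim. □

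### B.8 The Threshold for Weak-to-Strong Generalization

Suppose $N=O(\sqrt n)$. Then $\Delta\to0$. The votes $S_{+1},S_{-1}$ of the two classes are sums of $n$ i.i.d. bounded terms, with per-term variance $p_H\mathbb E\alpha^2/2-o(1)$ and covariance $o(1)$. The central limit theorem gives
$$\Big(\frac{S_k-np_H\Delta/2}{\sqrt{np_H\mathbb E\alpha^2/2}}\Big)_{k=\pm1}\Rightarrow\mathcal N(0,\boldsymbol I_2).\tag{12}$$

**Lemma B9** (A negative vote with overlap samples). *Suppose $p_O>0$, $N=O(\sqrt n)$, and $|S|=O(\sqrt n)$. Then every $t\le T$ is regular, and $U_t<-1$ implies $B_v=0$ for all $v\ge t$. In particular, $B_t=0$ if $t\in[T_0,T]$ and $V_t\le-a\sqrt nL_t$ for a fixed $a>0$.*

*Proof.* Here $s=O(\sqrt n)$, so $\lambda=o(h)$. While $ht\le c_3$ for a small constant $c_3$, every gradient weight is $1/2+O(c_3)+o(1)$. Since $|S|=o(n)$ and $|\mathcal O|\ge cn$, we get $D_t\ge ch$ during this period. Thus $U$ and $B$ are nondecreasing until $U$ exceeds a positive constant.

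By Lemma B2(a), all opposite-class neurons are then permanently inactive on $\boldsymbol\nu_k$, so $B\ge0$ afterwards. This proves regularity. If later $U_t<-1$, all class-$k$ neurons are permanently inactive as well.

Finally, (7) and Lemma B6 give $sU_t\le V_t+o(\sqrt nL_t)$. Under the last hypothesis, $U_t\le-cL_t<-1$. □

*Proof of Theorem 2.* Interpolation is Lemma B4.

**Sufficiency.** If $\Theta\to\infty$, then $N/\sqrt n\to\infty$. Lemmas B4, B7, and B8 give $A_t,B_t\ge c\Gamma_t$, so (6) gives the stated bound. We have $\Gamma_t\ge r\zeta\gg\kappa/\sqrt m$ and
$$\frac{\Gamma_t}{L_t\sqrt{n/d}}=\min\Big\{\frac{\zeta\sqrt{d/n}}{L_t},\ \frac{\zeta\sqrt n}{\sigma_p^2\sqrt d}\Big\}.\tag{13}$$
The first entry diverges uniformly by (2), and the second is at least $\Theta$. Hence $\Gamma_t/\Sigma_t\to\infty$ uniformly.

**Necessity.** It suffices to show that every subsequence has a further subsequence on which the claim holds. We may therefore assume that $N/\sqrt n$ either diverges or is bounded.

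Suppose it diverges. Since $\Theta=O(1)$, we have $s\gg\sqrt d\gg n$ and $N\le Cs\sqrt{n/d}$. On the event of Lemma B8, all times are regular and $U_v\ge0$. Lemma B3 gives $O_v\le Cp_OnL_v\le CNL_v$. Then (7) and Lemma B6 give $sU_v\le CNL_v$. By Lemma B2(c),
$$B_t\le r\varepsilon+CNL_t/s\le C\Sigma_t.$$
So (6) gives $\mathrm{Err}_t\ge c$.

Suppose now that $N=O(\sqrt n)$, and let $K$ be a large constant. By (12), both votes lie in $[-2K\sqrt n,-K\sqrt n]$ with probability bounded below. If $p_O=0$, Lemma B7 gives $B_t<0$ on $[T_0,T]$. If $p_O>0$, then $s=O(\sqrt n)$, and Lemmas B6 and B9 give
$$O_t\le Cs\big(L_t+\log(1+n/s)\big)\le C\sqrt nL_t\qquad(t\ge T_0),$$
with $C$ independent of $K$. Thus $V_t\le-\sqrt nL_t$, and Lemma B9 gives $B_t=0$. In either case, (6) with $b=0$ finishes the proof. □

*Proof of Proposition 1.* Consider two instances that differ by exchanging $\boldsymbol\nu_{+1}$ and $\boldsymbol\nu_{-1}$. They have the same input distribution and opposite true labels on hard-only inputs. The two errors of any classifier therefore sum to at least $p_H$.

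Their training laws $Q,Q'$ differ only by replacing $q$ with $1-q$. So $\mathrm{KL}(Q\|Q')\le Cn\,\mathbb E(2q-1)^2=O(1)$. The two expected errors sum to at least
$$p_H\int\min\{dQ,dQ'\}\ge\frac{p_H}2e^{-\mathrm{KL}(Q\|Q')},$$
by the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6). □

*Proof of Corollary 1.* Here $\Theta\asymp\min\{\sqrt n,\ \sqrt{d/n},\ s/\sqrt n,\ \sqrt{nd}/s\}$. The first two entries always diverge. The last two diverge exactly when $s^2/d\ll n\ll s^2$. Apply Theorem 2, along a subsequence for necessity. □

### B.9 The Critical Window

It remains to compute the overlap contribution $O_t$ to first order.

**Lemma B10** (Total overlap contribution). *Assume the hypotheses of Lemma B9, $n\gg\log^2d$, and $|\mathcal O|^{-1}\sum_{\mathcal O}\alpha_i=\bar\alpha+o(1)$. For all $t\le T$, we have $|\delta_i^t|\le C$ and $\sum_{\mathcal O}\alpha_ig_i^t(1)\ge cn/(1+ht)$. Uniformly over $t\le T$ with $ht\ge n^{1/4}$,*
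$$O_t=(2\bar\alpha+o(1))\,s\log(1+ht).$$

*Proof.* All times are regular, so $O_t\le Cs\log d=o(n)$.

**The response is bounded.** Suppose $B_v\le M$ for all $v\le t$, where $M\ge1$ is a constant. Summing (5) gives $|\delta_i^t|\le C_M$ on $\mathcal H$. On $\mathcal O$, it shows that each $e^{c_i^t}-1$ is within a factor $C_M$ of $\lambda\sum_{v<t}e^{-A_v}$. The smallest of these $c_i^t$ is at most $CO_t/n=o(1)$, so all of them are $o(1)$. Lemma B2(d) then gives
$$\tfrac12(1+c_Mht)\le e^{A_t}\le C(1+ht).\tag{14}$$

If $U_t<-1$, the response is zero from time $t$ on. Otherwise, (7) and $\delta_i^t\ge-C\varepsilon$ give $\sum_{\mathcal H}|\delta_i^t|=o(n)$. For $0\le b\le M$, we can therefore replace the hard-only weights by $g(\bar c_t+2\alpha_iz_ib)$, with total error $o(n\bar g_t)$. Since $z_i[g(\bar c_t+2\alpha_iz_ib)-\bar g_t]\le-c\bar g_t\min\{b,1\}$ and $S=o(n)$,
$$D_t(b)\le h\bar g_t\Big(-c\min\{b,1\}+o(1)+Ce^{-\alpha_{\min}b}\,\frac{1+\lambda t}{1+c_Mht}\Big).\tag{15}$$
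Here $c$ and $C$ do not depend on $M$. The last fraction is at most one, because $\lambda=o(h)$. For large $M$, we get $D_t(M)<0$, so $B_{t+1}\le M$. Induction proves boundedness, and the first two claims follow.

**The response becomes small.** Fix $b\in(0,1)$. By (15), there is a constant $K_b$ such that $D_t(b)\le-cbh\bar g_t$ whenever $ht\ge K_b$ and $U_t\ge-1$. After time $K_b/h$, the inequality $B_t\le b$ therefore persists once it holds.

Until it holds, $U$ decreases by at least $cbh$ per step, as long as $\lambda t\le1$. It starts this period below $C(K_b+1)$, and $B_t=0$ once $U_t<-1$. Since $\lambda=o(h)$, there is a constant $K_b'$ such that $B_t\le b$ whenever $ht\ge K_b'$.

**Summation.** At these times, $g_i^t=g(A_t)e^{O(b)}$ on $\mathcal O$. Earlier steps contribute $O(K'_bs)$ to $\sum_{\mathcal O}G_i^t$. Hence
$$O_t=(\bar\alpha+O(b))\sum_{\mathcal O}G_i^t+O(K_b's).$$
By (14), $\sum_{\mathcal E}G_i^t\le C\lambda n\sum_v(1+hv)^{-2}\le Cs$. Lemma B2(d) and (14) now give $\sum_{\mathcal O}G_i^t=(2+o(1))s\log(1+ht)+O(s)$. Since $b$ is arbitrary, the last claim follows. □

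*Proof of Theorem 3.* Here $\zeta\asymp n^{-1/2}$. By (13) and $\sigma_p^4d\to0$, we have $\Gamma_t/\Sigma_t\to\infty$. For each class, put
$$\widetilde S=S+\mathbb 1\{p_O>0\}\,\bar\alpha s\varrho_t/2.$$
By (12), the two values of $\widetilde S/\sqrt{np_H\mathbb E\alpha^2/2}$ converge to independent $\mathcal N(\theta,1)$ variables. We may assume $a_0\sqrt n\le|\widetilde S|\le\sqrt n/a_0$ for a fixed $a_0>0$, since the limiting probability of the excluded event vanishes as $a_0\to0$. In particular, $|S|=O(\sqrt n)$.

**No overlap.** If $p_O=0$, Lemma B7 shows that $B_t$ has the sign of $\widetilde S$ and $|B_t|\ge c\Gamma_t$. By Lemmas B4 and B5, a class contributes $o(1)$ to the error if $\widetilde S>0$, and $p_H/2+o(1)$ otherwise.

**Overlap, negative vote.** Now let $p_O>0$. By the law of large numbers, Lemma B10 applies with probability tending to one. For any fixed $c_4>0$ and all $v\le t$ with $\lambda v\ge c_4$, we have $hv\ge c\sqrt n$, and so
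$$V_v=4\log(1+\lambda v)\Big(S+\frac{\bar\alpha s\varrho_v}2\Big)+O(\sqrt n)+o\big(s\log(1+hv)\big).\tag{16}$$
At $v=t$, the errors are $o(\sqrt nL_t)$, because $s\varrho_t=O(\sqrt n)$. If $\widetilde S<0$, Lemma B9 gives $B_t=0$. By Lemmas B4 and B5, the class then has error $1/2+o_P(1)$ on hard-only samples and $o(1)$ on the others. It contributes $p_H/4+o_P(1)$.

**Overlap, positive vote.** If $\widetilde S>0$, we verify (9) with $t_1=t$. This is immediate when $S\ge a_0\sqrt n/2$.

Otherwise $s\varrho_t\ge a_0\sqrt n$. Since $\varrho_t\le1+\log(n/s)/\log n$ and $s=O(\sqrt n)$, this forces $s\asymp\sqrt n$ and $\varrho_t=O(1)$. For $\lambda v<c_4$, Lemma B10 gives
$$P_v\ge2S+\frac{cn}{1+c_4n/s}\ge\sqrt n,$$
provided $c_4$ is small.

For $\lambda v\ge c_4$, note that $\log(1+hv)$ is a concave function of $\log(1+\lambda v)$ that vanishes at zero. Hence $\varrho_v\ge\varrho_t$ for $v\le t$, and
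$$S+\frac{\bar\alpha s\varrho_v}2\ge a_0\sqrt n+c\sqrt n(\varrho_v-\varrho_t)\ge c\sqrt n\,\varrho_v.$$
By (16), $V_v\ge c\sqrt n\log(1+hv)$. Also, $\log(1+hv)\ge\max\{L_v,c\log n\}$. If $sU_v\le an\zeta L_v$ with $a$ small, then (7) gives $\sum_{\mathcal H}(\delta_i^v)_+\ge c\sqrt n\log n$. The gaps are bounded by Lemma B10, so
$$P_v\ge2S+c\sqrt n\log n\ge\sqrt n.$$

Thus (9) holds, and Lemma B7 gives $B_t\ge c\Gamma_t$. The class contributes $o(1)$ to the error.

The number of classes with $\widetilde S<0$ converges in distribution to $\mathrm{Bin}(2,\Phi(-\theta))$, which proves the theorem. □
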